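# From Fairness to Forgetting: The Memory Cost of Online Outcome Indistinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard online algorithms for outcome indistinguishability keep a running error for each of the $N$ tests they must pass, or else store the whole history. We determine how much of this memory is needed when the world reacts to the predictions. For small constant average error, the answer is $N^{1/3}$ bits, up to logarithmic factors.

We construct an adversary that forces linear error on every predictor with at most $cN^{1/3}$ bits, however long the interaction lasts. It observes one bit per round. We then give a predictor that passes any $N$ bounded tests using $N^{1/3}\operatorname{polylog}N$ bits. The same threshold governs omniprediction and binary prediction with expert advice. It lies polynomially below the $\sqrt N$ threshold known for learners that must name an expert in every round.

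## 1 Introduction

A platform that predicts which links will form in a professional network may want its predictions to withstand many checks. There might be one for every pair of demographic groups, every possible mutual contact, and every model already in use. The network responds to these predictions, because they drive recommendations.

Dwork, Hays, Immorlica, Perdomo and Tankala [DHIPT24] showed that such checks can be passed with no assumption on how the network responds. They work in the framework of *outcome indistinguishability* (OI) [DKRRY21], which includes multicalibration [HKRR18]. After $T$ rounds, their Any Kernel algorithm has error at most $\sqrt{NT+1}$ on each of $N$ arbitrary bounded tests. They also obtain omnipredictors that compete with any finite set of existing models.

As stated, that algorithm consults every earlier context, and a context contains a snapshot of the graph. For $N$ tests, it can instead be run from $N$ running sums. This paper asks how much further its memory can be reduced, even if one settles for error $\varepsilon T$ over a very long horizon.

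### 1.1 Contributions and related work.

For every fixed $\varepsilon<1/50$, we obtain the following worst-case memory requirements.

| What Nature can do | Bits needed for error $\varepsilon T$ |
|---|---|
| Fix the data in advance | $O(\log N)$ |
| React to predictions, as in [DHIPT24] | $\widetilde\Theta(N^{1/3})$ |
| Also read the learner's memory | $\widetilde\Theta(N)$ |

The middle row is the main result. To our knowledge, both of its bounds are new. We do not determine the optimal dependence on $\varepsilon$.

**Relation to online multicalibration.** Existing algorithms track every test [GJNPR22] or call an online learner for the test class [FP26]. Recent lower bounds concern the error rate with unlimited memory [CLNR26].

**Comparison with memory bounds for experts.** The closest work concerns regret against $N$ experts. Srinivas, Woodruff, Xu and Zhou [SWXZ22] show that average regret $\varepsilon$ needs $\Omega(N/(\varepsilon^2T))$ bits, a bound that vanishes over long horizons. Against an oblivious adversary, very little memory is then enough [PZ23, PR23]. Linear lower bounds are known for deterministic learners [WZZ23] and for adversaries that see the learner's distribution over experts [PZ23].

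Peng and Rubinstein [PR23] prove that roughly $\sqrt N$ bits are necessary and sufficient when the learner names an expert in each round and the adversary sees its past choices. A forecaster only announces a prediction, so it can conceal which tests it relies on. We show that concealment lowers the exponent to $1/3$ and no further.

**Sources of the techniques.** From [PR23] we take the idea of hiding special experts and switching off those that the learner uses. We also take their division of an algorithm into a short-term search and a long-term list.

Our adversary uses an interactive fingerprinting score [Tar08, SU15]. Attacks of this kind were used to separate adaptive from oblivious streaming in [KMNS21]. Our analysis of the score is related to the distributed detection bounds of [Sha14, BGMNW16].

Our algorithm samples and evicts candidates, as in [SWXZ22]. It protects its randomness with differential privacy, following [HKMMS20] and, for experts, [WZZ23].

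**Paper organization.** Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 proves the other two rows of the table.

### 1.2 Overview of the technical results.

**The lower bound.**

**Theorem 1.1 (Informal).** *There are $N$ tests on which every learner with $S\ll N^{1/3}$ bits can be forced to have error $\Omega(T)$.*

Nature hides $k$ special tests that correlate with the outcome. In each epoch of $L$ rounds, it activates half of them and switches off any whose random fluctuations show up in the predictions. Three conditions make this work.

1. If $L\gg k^2$, a learner cannot predict well for long without the tests it uses being switched off.
2. If $SL\ll N$, it is unlikely to discover a given special test during an epoch.
3. If $k\gg S$, it cannot remember many special tests from earlier epochs.

The conditions are compatible when $S^3\ll N$.

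**The upper bound.**

**Theorem 1.2 (Informal).** *For any $N$ bounded tests, $N^{1/3}\operatorname{poly}(1/\varepsilon,\log N)$ bits suffice for error $\varepsilon T$.*

A noisy average of about $\sqrt L$ small random searches ensures that only about $N/L$ tests fail in each window of $L$ rounds. A watch list of about that size then keeps any one test from failing often. The two costs balance at $L=N^{2/3}$.

## 2 The Prediction Problem with Bounded Memory

**Data.** We are given a context set $\mathcal X$ and tests $f_1,\dots,f_N:\mathcal X\times[0,1]\to[-1,1]$. In link prediction, a context is a pair of nodes together with the current graph. The *coordinate tests* are $f_i(x,p)=x_i$ on $\mathcal X=\{\pm1\}^N$.

**Prediction protocol.** In round $t$, Nature reveals $x_t$ and the learner announces a finitely supported distribution $\Delta_t$ on $[0,1]$. Nature then chooses $y_t\in\{0,1\}$, and a prediction $p_t\sim\Delta_t$ is drawn publicly.

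An *adaptive* Nature may use everything announced so far, including $\Delta_t$. It does not see the learner's memory or private coins. An *oblivious* Nature fixes all the pairs $(x_t,y_t)$ in advance.

**Memory.** An *$S$-bit learner* carries a state $M_t\in\{0,1\}^S$ from each round to the next. In round $t$ it has access to $t$, $M_{t-1}$, the current data and fresh private coins. Computation within a round is unrestricted.

### 2.1 Formal objectives.

The OI error is
$$
\mathrm{Err}_T=\max_{i\le N}\Big|\sum_{t=1}^T\mathbb E_{p\sim\Delta_t}(y_t-p)f_i(x_t,p)\Big|.
$$
When $\mathcal X=\{\pm1\}^N$, we may also regard coordinate $i$ as an expert who predicts $(1+x_i)/2$. The regret for absolute loss is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E_{p\sim\Delta_t}|y_t-p|-\min_{i\le N}\sum_{t=1}^T\Big|y_t-\frac{1+x_{t,i}}2\Big|.
$$

## 3 A Memory Lower Bound and Applications to Link Prediction

**Theorem 3.1.** *Let $1\le S\le10^{-5}N^{1/3}$. There is an adaptive strategy for Nature, depending only on $N$ and $S$, such that on the coordinate tests every $S$-bit learner satisfies*
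$$
\mathbb E\,\mathrm{Err}_T\ge T/50\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}_T\ge T/20\qquad\text{for all }T\ge N.
$$

**Technical approach.** We first show that no learner, whatever its memory, predicts much better than chance against our strategy. We then use the memory bound to show that Nature achieves this while switching off few special tests. The remaining ones witness the error.

### 3.1 The adversary.

Set $m=1000S$, $k=2000S$ and $L=(100m)^2$.

> **Nature's strategy**
>
> Draw a uniformly random $k$-element set $J\subset[N]$ once. Divide time into epochs of $L$ rounds.
>
> At the start of each epoch, draw a fresh uniformly random $m$-element *active set* $A\subset J$. Its members are *live* and have score $Z_i=0$.
>
> In round $t$, with live set $A_t$:
>
> 1. Draw $\sigma_t\in\{\pm1\}$ and $\theta_t\in[0,1]$ uniformly and independently.
> 2. Draw independent signs $\xi_{t,1},\dots,\xi_{t,N}$, with mean $\theta_t$ on $A_t$ and mean $0$ elsewhere. Use $x_t=\sigma_t\xi_t$ and $y_t=(1+\sigma_t)/2$.
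> 3. After the round, draw $\tilde y_t\sim\mathrm{Ber}(p_t)$. Set $b_t=1$ if $\tilde y_t=y_t$, and $b_t=-1$ otherwise.
> 4. For each $i\in A_t$, add $b_t(\xi_{t,i}-\theta_t)/(1+\theta_t)$ to $Z_i$. If $Z_i\ge6\sqrt L$, *retire* $i$: remove it from the live set for the rest of the epoch.

Score increments lie in $[-1,1]$. Nature learns about the prediction only through the bit $b_t$.

Put $a_t=\sigma_t(2p_t-1)\in[-1,1]$, which is the conditional mean of $b_t$. Then
$$
2(y_t-p_t)x_{t,i}=(1-a_t)\xi_{t,i},\qquad |y_t-p_t|=\frac{1-a_t}2,
$$
and expert $i$ has loss $(1-\xi_{t,i})/2$. Averaging over $i\in J$ gives
$$
2k\,\mathbb E\,\mathrm{Err}_T\ge\mathbb E\sum_t(1-a_t)\sum_{i\in J}\xi_{t,i},
\qquad
2\,\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_t\Big(\frac1k\sum_{i\in J}\xi_{t,i}-a_t\Big).
\tag{1}
$$

We bound the right sides for every fixed value of the learner's coins, including those used to draw $p_t$. From now on, $p_t$ is therefore a function of $(t,M_{t-1},x_t)$, and $M_t$ is a function of $(t,M_{t-1},x_t,y_t)$.

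### 3.2 The learner predicts poorly.

**Lemma 3.2.** *In every complete epoch, $\mathbb E\sum_ta_t\le0.07L$.*

*Proof.* Condition on the past and let $g(\theta)=\mathbb E[a_t\mid\theta_t=\theta]$, a polynomial in $\theta$. At $\theta=0$, the context is uniform and independent of $\sigma_t$, so $g(0)=0$. Differentiating the product distribution gives, for $\theta<1$,
$$
g'(\theta)=\sum_{i\in A_t}\frac{\mathbb E[a_t(\xi_{t,i}-\theta)\mid\theta_t=\theta]}{1-\theta^2}.
$$
Hence the expected increase of $\sum_{i\in A}Z_i$ in this round is
$$
\int_0^1(1-\theta)g'(\theta)\,d\theta=\int_0^1g(\theta)\,d\theta,
$$
which is the conditional mean of $a_t$. No score ever exceeds $6\sqrt L+1$. Summing over the epoch gives $\mathbb E\sum_ta_t\le m(6\sqrt L+1)\le0.07L$. ∎

### 3.3 Few tests are retired.

Fix an epoch and number its rounds $1,\dots,L$. The law of the play is determined by the learner's initial state and the active set. Take a state $M$, a set $B\subset[N]$ of size $m-1$, and $j\notin B$. Let $r(M,B,j)$ be the probability that $j$ is retired when the epoch starts from $M$ with active set $B\cup\{j\}$.

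**Lemma 3.3.** *For every $M$ and $B$,*
$$
\frac1{N-|B|}\sum_{j\notin B}r(M,B,j)\le\frac1{25}+\sqrt{\frac{17SL}N}.
$$

*Proof.* We compare all choices of $j$ with one reference experiment.

*Step 1: the reference experiment.* Let $Q$ be the law of the epoch played from $M$ with active set $B$. Define the record of round $t$ to be
$$
R_t=\big(\sigma_t,\theta_t,(\xi_{t,i})_{i\in B},b_t,M_t\big),
$$
and let $\mathcal R_t$ be the $\sigma$-field generated by $R_1,\dots,R_t$. For $j\notin B$, put
$$
\mu_{t,j}=\mathbb E_Q[\xi_{t,j}\mid\mathcal R_t],\qquad
v_{t,j}=\mathbb E_Q[\mu_{t,j}^2\mid\mathcal R_{t-1}],\qquad
V_j=\sum_{t=1}^Lv_{t,j}.
$$

Condition on $\mathcal R_{t-1}$, $\sigma_t$, $\theta_t$ and $(\xi_{t,i})_{i\in B}$. The signs $\xi_{t,j}$ for $j\notin B$ are then independent and uniform. So their mutual informations with $(b_t,M_t)$ sum to at most the entropy of that pair, which is at most $(S+1)\ln2$.

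By Pinsker's inequality, a sign with mean $\mu$ has relative entropy at least $\mu^2/2$ from a uniform sign. Consequently
$$
\sum_{j\notin B}\mathbb E_QV_j\le2(S+1)L\ln2\le3SL.
\tag{2}
$$

*Step 2: activating $j$.* Fix $j\notin B$. Let $P$ be the law of the epoch with active set $B\cup\{j\}$, modified so that $j$ is never retired. The modification has no effect until the threshold is reached. Thus $r(M,B,j)$ is the $P$-probability that $Z_j$ ever reaches $6\sqrt L$.

Under either law, the distribution of round $t$ given the entire past depends only on $M_{t-1}$ and the live members of $B$. Both are determined by $\mathcal R_{t-1}$. Given these, the law of the round under $P$ has density $1+\theta_t\xi_{t,j}$ with respect to its law under $Q$. The conditional density of $R_t$ is therefore $1+\theta_t\mu_{t,j}$, and the likelihood ratio on $\mathcal R_t$ is
$$
\Lambda_t=\prod_{s\le t}(1+\theta_s\mu_{s,j}).
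$$

Since $\mathbb E_Q[\theta_t\mu_{t,j}\mid\mathcal R_{t-1}]=\mathbb E_Q[\theta_t\xi_{t,j}\mid\mathcal R_{t-1}]=0$, we have
$$
\mathbb E_Q[(1+\theta_t\mu_{t,j})^2\mid\mathcal R_{t-1}]\le1+v_{t,j}.
$$
Hence $\Lambda_t^2\exp(-\sum_{s\le t}v_{s,j})$ is a $Q$-supermartingale.

Let $\nu$ be the largest $t\le L$ with $\sum_{s\le t}v_{s,j}\le1$. This is a stopping time, because $v_{t+1,j}$ is $\mathcal R_t$-measurable. Optional stopping gives $\mathbb E_Q\Lambda_\nu^2\le e$. As $\{V_j>1\}=\{\nu<L\}$, the Cauchy–Schwarz and Markov inequalities yield
$$
P(V_j>1)=\mathbb E_Q\big[\Lambda_\nu\mathbf 1\{\nu<L\}\big]\le\sqrt{e\,\mathbb E_QV_j}.
\tag{3}
$$

*Step 3: the score of $j$.* For a sign $\xi$, we have $(\xi-\theta)(1+\theta\xi)=(1-\theta^2)\xi$. Under $P$, the conditional mean of the $t$-th increment of $Z_j$ is therefore
$$
\mathbb E_Q[b_t(1-\theta_t)\xi_{t,j}\mid\mathcal R_{t-1}]
=\mathbb E_Q[b_t(1-\theta_t)\mu_{t,j}\mid\mathcal R_{t-1}]\le\sqrt{v_{t,j}}.
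$$
If $V_j\le1$, every partial sum of these means is at most $\sqrt L$. The rest of $Z_j$ is a martingale whose increments have conditional variance at most $1$. By Kolmogorov's maximal inequality, it reaches $5\sqrt L$ with probability at most $1/25$. Together with (3), this gives
$$
r(M,B,j)\le\frac1{25}+\sqrt{e\,\mathbb E_QV_j}.
$$
Now average over $j$, using concavity, (2), $N-|B|\ge N/2$ and $6e<17$. ∎

The actual initial state may depend on $J$, which the learner has had arbitrarily long to study. Activating only part of $J$ lets us control this dependence.

**Lemma 3.4.** *In every epoch, the expected fraction of $A$ that is retired is at most*
$$
\frac1{25}+\sqrt{\frac{17SL}N}+\sqrt{\frac Sk}\le0.08.
$$

*Proof.* Choose $j\in A$ uniformly and put $B=A\setminus\{j\}$. Given $J$, the pair $(B,j)$ is independent of the initial state. So the probability that $j$ is retired is at most
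$$
\mathbb E\max_{M\in\{0,1\}^S}\frac1{k'}\sum_{i\in J\setminus B}r(M,B,i),\qquad k'=k-m+1\ge k/2.
$$
Given $B$, the set $J\setminus B$ is a uniform sample of size $k'$ from $[N]\setminus B$. By Hoeffding's bound for sampling without replacement [Hoe63], each of these $2^S$ averages is subgaussian with variance proxy $1/(4k')$. Lemma 3.3 bounds their means. Taking the maximum adds at most $\sqrt{S\ln2/(2k')}\le\sqrt{S/k}$ in expectation.

Finally, $SL/N\le10^{-5}$ and $S/k=1/2000$, which gives the numerical bound. ∎

*Proof of Theorem 3.1.* Since $L\le N/100$, complete epochs cover at least $0.99T$ rounds.

Write $\sum_{i\in J}\xi_{t,i}=\theta_t|A_t|+D_t$. Given the past and $\theta_t$, the variable $D_t$ has mean zero and variance at most $k$. Thus $\mathbb E(1-a_t)D_t\ge-\sqrt k$.

The other term, $(1-a_t)\theta_t|A_t|$, is nonnegative. Since $0\le1-a_t\le2$, it also satisfies
$$
(1-a_t)\theta_t|A_t|\ge m\Big(\frac{1-a_t}2-2\big(\tfrac12-\theta_t\big)_+\Big)-2\theta_t(m-|A_t|).
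$$
Here $\mathbb E(\frac12-\theta_t)_+=1/8$, and $\theta_t$ is independent of $A_t$. By Lemmas 3.2 and 3.4, its expected sum over a complete epoch is at least
$$
mL\,(0.5-0.035-0.25-0.08)=0.135\,mL.
$$
Since $\sqrt k\le m/20$, inequality (1) gives
$$
\mathbb E\,\mathrm{Err}_T\ge\frac{(0.13m-\sqrt k)T}{2k}\ge\frac{mT}{25k},
\tag{4}
$$
which equals $T/50$.

For regret, $\mathbb E\frac1k\sum_{i\in J}\xi_{t,i}=\mathbb E|A_t|/(2k)\ge0.23$. Each complete epoch therefore contributes at least $0.16L$ to the second sum in (1). Each remaining round contributes at least $-1$ in expectation. Hence $2\,\mathbb E\,\mathrm{Reg}_T\ge(0.16\cdot0.99-0.01)T\ge T/10$. ∎

**Remark 3.5 (Larger memory).** Suppose $10^{-5}N^{1/3}\le S\le c\sqrt N$ for a small absolute constant $c$. Take $k=2000S$, $m=\lfloor10^{-5}\sqrt{N/S}\rfloor$ and $L=(100m)^2$. We still have $2m\le k\le N/2$, $SL/N\le10^{-5}$ and $\sqrt k\le m/20$. So (4) holds and gives error $\Omega(T\sqrt{N/S^3})$.

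### 3.4 Specializing to link prediction.

In the protocol of [DHIPT24], edges may change arbitrarily between rounds, and $y_t$ records whether the queried pair is linked at time $t+1$. For each node $v$, consider the test
$$
f_v(i,j,G)=\mathbf 1\{v\text{ is adjacent to both }i\text{ and }j\}.
$$

**Corollary 3.6.** *Let $S+1\le10^{-5}N^{1/3}$ and $T\ge N$. On an evolving graph with $N+3$ nodes, Nature can force every $S$-bit link predictor to have expected error at least $T/150$ on these tests.*

*Proof.* Use nodes $i,j,0,1,\dots,N$, and always query $(i,j)$. Join node $0$ to both $i$ and $j$. Join $v\ge1$ to both exactly when $x_{t,v}=1$. The edge $(i,j)$ records $y_{t-1}$.

A learner for the coordinate tests can simulate the link predictor, using one extra bit to remember $y_{t-1}$. Since $x_{t,v}=2f_v-f_0$, its error is at most three times that of the link predictor. Apply Theorem 3.1. ∎

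## 4 A Matching Algorithm and Applications to Omniprediction

**Theorem 4.1.** *For any $N$ tests and $\varepsilon\in(0,1)$, there is a learner with $N^{1/3}\operatorname{poly}(1/\varepsilon,\log N)$ bits such that, against every adaptive Nature,*
$$
\mathbb E\,\mathrm{Err}_T\le\varepsilon T\qquad\text{for all }T\ge N^{5/3}\operatorname{poly}(1/\varepsilon,\log N).
$$
*It makes $N^{1/3}\operatorname{poly}(1/\varepsilon,\log N)$ test evaluations per round. Each $\Delta_t$ is supported on at most two points, which lie within $\varepsilon^2$ of each other.*

As in [DHIPT24], the tests may be discontinuous in $p$, and $y_t$ may depend on $\Delta_t$.

**Preliminaries.** Put $\delta=1/\lceil8/\varepsilon\rceil$, $\alpha=\delta^2/16$ and $\mathcal P=\{0,\alpha,2\alpha,\dots,1\}$. Let $\mathcal F^\pm$ be the family of $2N$ signed tests $\pm f_i$. The *gain* of $f$ in round $t$ is
$$
g_t(f)=\mathbb E_{p\sim\Delta_t}(y_t-p)f(x_t,p),
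$$
so that $\mathrm{Err}_T=\max_{f\in\mathcal F^\pm}\sum_tg_t(f)$. Let $\hat g_t(f)\in[-1,1]$ be the gain rounded down to a multiple of $\alpha$. We use three known facts.

**Fact 4.2 (Forecast hedging [FH21]).** *For every $u:\mathcal P\to[-1,1]$, there is a distribution $\Delta$ on at most two adjacent points of $\mathcal P$ such that $\mathbb E_{p\sim\Delta}(y-p)u(p)\le\alpha$ for both values of $y$.*

Indeed, use $0$ if $u(0)\le0$, and use $1$ if $u(1)\ge0$. Otherwise, mix two adjacent points at a sign change so that $\mathbb E\,u(p)=0$.

**Fact 4.3 (Exponential weights [CL06]).** *For at most $n$ items and any $L$ rounds of gains in $[-1,1]$, exponential weights with rate $\sqrt{2\ln n/L}$ has total weighted gain at least that of the best item minus $\sqrt{2L\ln n}$.*

**Fact 4.4 (Adaptive queries [BNSSSU16, JLNRSS20]).** *There is an absolute constant $c_0$ such that the following holds for $\alpha,\beta\in(0,1/2)$. Let $\omega_1,\dots,\omega_K$ be independent copies of a random variable $\omega$, where*
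$$
K\ge c_0\,\alpha^{-2}\sqrt q\,\ln\frac q{\alpha\beta}.
$$
*An analyst who sees only earlier answers chooses $q$ functions $\phi$ with values in $[-1,1]$. Each is answered by $\frac1K\sum_c\phi(\omega_c)$ plus independent Gaussian noise, of a suitable variance depending only on $q,\alpha,\beta$. Then, with probability at least $1-\beta$, every answer is within $\alpha$ of $\mathbb E\,\phi(\omega)$.*

### 4.1 Searching for violated tests.

Consider a *window* of $L$ rounds. Call $f\in\mathcal F^\pm$ *violated* in the window if $\sum_t\hat g_t(f)\ge2\delta L$.

A *scout* has $h$ slots, initially empty. Its seed $\omega=(F_1,\dots,F_L)$ consists of independent uniform members of $\mathcal F^\pm$. These are drawn as needed, so the seed is never stored. In round $t$, the scout does the following.

1. If a slot is free, it places $F_t$ there with credit $0$. Otherwise the round is *blocked*.
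2. With $H_t$ the multiset of tests now held, it reports $\phi_t(\omega,p)=\frac1h\sum_{f\in H_t}f(x_t,p)$.
3. After the round, it adds $\hat g_t(f)-\delta$ to the credit of each held test $f$. It empties every slot whose credit is negative.

The next lemma says that if a scout gains little, then few tests are violated.

**Lemma 4.5.** *Fix any sequence $(x_t,\Delta_t,y_t)_{t\le L}$, and let*
$$
\gamma=\frac2h+\mathbb E_\omega\Big[\frac1{hL}\sum_t\sum_{f\in H_t}\hat g_t(f)\Big].
$$
*Then $\gamma\ge0$. If $\gamma\le\delta^2/2$, at most $4Nh/(\delta L)$ tests are violated.*

*Proof.* At most $L$ tests are placed, and each finishes with credit at least $-2$. Hence $\sum_t\sum_{f\in H_t}(\hat g_t(f)-\delta)\ge-2L$. Taking expectations gives
$$
\delta\,\mathbb E\sum_t|H_t|\le\gamma hL.
$$
In particular, $\gamma\ge0$. Suppose $\gamma\le\delta^2/2$. A blocked round has $|H_t|=h$, so the expected number of blocked rounds is at most $\delta L/2$.

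Call $s$ a *good start* for $f$ if $\sum_{t=s}^u(\hat g_t(f)-\delta)\ge0$ for all $u\in[s,L]$. A violated test has at least $\delta L$ good starts, by the standard argument for Pliss's lemma. To see this, put
$$
C_u=\sum_{t\le u}(\hat g_t(f)-\delta),\qquad C^*_s=\min_{s\le u\le L}C_u.
$$
Then $C^*_0\le0$ and $C^*_L\ge\delta L$. If $C^*_s>C^*_{s-1}$, then $C^*_{s-1}=C_{s-1}$. In that case $s$ is a good start, and the increase is at most $C_s-C_{s-1}\le1$.

Whether round $s$ is blocked is independent of $F_s$. So if $n$ tests are violated, the expected number of placements at good starts is at least
$$
\frac1{2N}\sum_{f\text{ violated}}\ \sum_{s\text{ good for }f}\Pr(s\text{ is not blocked})\ge\frac n{2N}\cdot\frac{\delta L}2.
$$
A test placed at a good start is never removed. There are therefore at most $h$ such placements, which gives $n\le4Nh/(\delta L)$. ∎

### 4.2 The algorithm.

Lemma 4.5 concerns a scout whose seed is independent of the data. Fact 4.4 lets us estimate the mean report of such a scout, even though our estimates influence the data. Set
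$$
h=\frac8{\delta^2},\qquad
L=\Big\lceil N^{2/3}+\frac{2\ln(2N+1)}{\alpha^2}\Big\rceil,\qquad
\kappa=\frac{4Nh}{\delta L},
$$
$$
W=\frac1\delta\Big\lceil2N\ln\frac{2N}\delta\Big\rceil,\qquad
C=\Big\lceil\frac{W\kappa}{2N\delta}\Big\rceil.
$$
Let $K$ be the least integer allowed by Fact 4.4 for $q=|\mathcal P|L$ and $\beta=\delta/W$.

> **The small-memory predictor**
>
> Divide time into phases of $W$ windows. Begin each phase with an empty *watch list* of capacity $C$. In each window:
>
> 1. Start $K$ independent scouts. Start exponential weights over the listed tests and one extra item, the *pool*. Privately draw a uniform *audited test* from $\mathcal F^\pm$.
> 2. In round $t$, for each $p\in\mathcal P$, average the scouts' reports and add the noise of Fact 4.4. Clip the result to $[-1,1]$ and call it $u_t(p)$. The pool plays the function $u_t$, and a listed test $f$ plays $f(x_t,\cdot)$.
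> 3. Obtain $\Delta_t$ by applying Fact 4.2 to the weighted average of these functions.
> 4. After seeing $y_t$, update the scouts, the weights and the audited test's total, using rounded gains throughout.
> 5. At the end of the window, add the audited test to the list if it was violated and there is room.

**Lemma 4.6.** *In each window, no listed test is violated. Conditionally on all earlier windows, with probability at least $1-\beta$ at most $\kappa$ tests are violated.*

*Proof.* By Fact 4.2, the weighted average of the rounded gains is at most $\alpha$ in each round. By Fact 4.3 and the choice of $L$, each item has total rounded gain at most $2\alpha L<2\delta L$. This proves the first claim. For the pool, undoing the rounding gives
$$
\sum_t\mathbb E_{p\sim\Delta_t}(y_t-p)u_t(p)\le3\alpha L.
\tag{5}
$$

Regard Nature and the rest of the learner as one analyst, whose data set consists of the $K$ seeds. This analyst receives information about the seeds only through the answers $u_t(p)$. The query $\omega\mapsto\phi_t(\omega,p)$ is determined by $x_t$ and $(x_s,\Delta_s,y_s)_{s<t}$, which the analyst knows. So Fact 4.4 applies. With probability at least $1-\beta$,
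$$
|u_t(p)-\mathbb E_\omega\phi_t(\omega,p)|\le\alpha\qquad\text{for all }t\text{ and }p\in\mathcal P,
$$
where the expectation is over a fresh scout run on the realized sequence.

On this event, (5) and $\hat g_t\le g_t$ show that the realized sequence has $\gamma\le2/h+4\alpha=\delta^2/2$. Apply Lemma 4.5. ∎

*Proof of Theorem 4.1.* Consider one phase, first with unlimited list capacity. The audited test has no influence during its window. It is therefore uniform and independent of the set of tests violated in that window. We exclude three events, each of probability at most $\delta$.

- *Some window has more than $\kappa$ violated tests.* By Lemma 4.6, this has probability at most $W\beta=\delta$.
- *More than $C$ tests are added in windows with at most $\kappa$ violations.* The expected number of such additions is at most $W\kappa/(2N)$, so Markov's inequality applies.
- *Some test is violated in more than $\delta W$ windows.* Each violation puts the test on the list with probability $1/(2N)$, after which it is not violated again in this phase. The probability is thus at most $2N(1-\frac1{2N})^{\delta W}\le\delta$.

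Outside these events, the capacity $C$ is never exceeded, so the real algorithm behaves identically. A test gains at most $L$ in a window where it is violated, and at most $(2\delta+\alpha)L\le3\delta L$ in any other. So every test gains at most $4\delta WL$ over the phase.

Including the excluded events, the expected maximum gain in a phase is at most $7\delta WL$. An incomplete last phase contributes at most $WL$. For $T\ge WL/\delta$, we obtain $\mathbb E\,\mathrm{Err}_T\le8\delta T\le\varepsilon T$.

The learner stores $O(Kh+C)$ test indices and counters, each of $O(\log(NL/\alpha))$ bits. It evaluates only these tests, and only on $\mathcal P$. Up to factors $\operatorname{poly}(1/\varepsilon,\log N)$, the quantity $Kh$ is $\sqrt L$, the capacity $C$ is at most $N/L$, and $WL/\delta$ is $NL$. The stated bounds follow. ∎

### 4.3 Omniprediction and expert advice.

Let $\mathcal H$ be a finite class of predictors, and let $\mathcal L$ be a finite class of losses $\ell(x,\hat y,y)\in[0,1]$. Assume that each loss has a best response $\pi_\ell(x,p)$, minimizing expected loss when $y\sim\mathrm{Ber}(p)$.

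**Corollary 4.7.** *Against every adaptive Nature, a learner with $(|\mathcal L||\mathcal H|)^{1/3}\operatorname{poly}(1/\varepsilon,\log(|\mathcal L||\mathcal H|))$ bits can guarantee, for all sufficiently large $T$,*
$$
\mathbb E\max_{\ell\in\mathcal L,\ \psi\in\mathcal H}\sum_{t=1}^T\Big(\mathbb E_{p\sim\Delta_t}\ell(x_t,\pi_\ell(x_t,p),y_t)-\ell(x_t,\psi(x_t),y_t)\Big)\le\varepsilon T.
$$
*For $\varepsilon<1/20$, $\Omega(|\mathcal H|^{1/3})$ bits are necessary in the worst case, even for absolute loss alone.*

*Proof.* We use the reduction of [GHKRW23] and [DHIPT24, §4.1]. With $\partial\ell(x,\hat y)=\ell(x,\hat y,1)-\ell(x,\hat y,0)$, we have
$$
\ell(x,\hat y,y)=\mathbb E_{\tilde y\sim\mathrm{Ber}(p)}\ell(x,\hat y,\tilde y)+(y-p)\,\partial\ell(x,\hat y).
$$
Since $\pi_\ell$ minimizes the first term, the regret is at most twice the OI error for the tests $\partial\ell(x,\pi_\ell(x,p))$ and $\partial\ell(x,\psi(x))$. There are $|\mathcal L|(|\mathcal H|+1)$ of these, and Theorem 4.1 applies.

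Conversely, post-processing by $\pi_\ell$ uses no memory. The lower bound is therefore the regret bound of Theorem 3.1. ∎

**Discussion.** For absolute loss, this is binary prediction with expert advice, whose memory requirement against an adaptive adversary is thus $\widetilde\Theta(N^{1/3})$. There is no conflict with the $\sqrt N$ lower bound of [PR23]. Our learner sees the advice before predicting and can blend it privately.

## 5 Oblivious Nature and Public Memory

### 5.1 Logarithmic memory against an oblivious Nature.

Without feedback from Nature, scouts can be arranged in layers, using the boosting update of [HKRR18].

**Proposition 5.1.** *Against an oblivious Nature, $\operatorname{poly}(1/\varepsilon)\log(2N)$ bits suffice for $\mathbb E\,\mathrm{Err}_T\le\varepsilon T$ whenever $T\ge N\operatorname{poly}(1/\varepsilon)$.*

*Proof.* Keep $\delta$ and $\alpha$ as before, and now set $h=8/\delta^3$, $R=16/\delta^6$, $\eta=R^{-1/2}$ and $L=4Nh/\delta+1$. In each window, run $R$ independent scouts. Put $p_t^1=0$, and let scout $j$ observe $(x_t,p_t^j,y_t)$. With $\phi_t^j$ its report at $p_t^j$, define
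$$
p_t^{j+1}=\operatorname{clip}_{[0,1]}(p_t^j+\eta\phi_t^j).
$$
Announce the uniform distribution on $p_t^1,\dots,p_t^R$. We have
$$
(y_t-p_t^{j+1})^2\le(y_t-p_t^j)^2-2\eta(y_t-p_t^j)\phi_t^j+\eta^2.
$$
Summing over $j$ gives $\frac1R\sum_j(y_t-p_t^j)\phi_t^j\le R^{-1/2}$.

Given the seeds of earlier layers, scout $j$ observes a fixed sequence. Let $\gamma_j\ge0$ be the quantity in Lemma 4.5 for that sequence. Then
$$
\mathbb E\,\frac1R\sum_j\gamma_j\le\frac2h+R^{-1/2}=\frac{\delta^3}2.
$$
So the expected fraction of layers with $\gamma_j>\delta^2/2$ is at most $\delta$. The other layers have no violated test, because $4Nh/(\delta L)<1$.

The expected error in a window is therefore at most $4\delta L$. For $T\ge L/\delta$, the total is at most $5\delta T$. The learner stores $Rh$ indices and counters. ∎

### 5.2 Linear memory when the state is public.

The next bound covers every learner whose state is a function of the public history, including the Any Kernel algorithm. It is an OI counterpart of the bounds for experts in [PZ23, WZZ23].

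**Proposition 5.2.** *Let $N\ge100$ and $S\le N/20$. A Nature that knows the learner and reads its state before each round can force $\mathbb E\,\mathrm{Err}_T\ge T/11$ on the coordinate tests.*

*Proof.* Fix a round and a state, and let $\bar p(x)$ be the mean prediction on context $x$. Call $w\in\{\pm1\}^N$ *exposed* if some pair $(x,y)$ has $(y-\bar p(x))\langle w,x\rangle\ge N/10$.

Suppose $w$ and $w'$ differ in at least $N/4$ coordinates. Let $x$ agree with $w$ on those coordinates. Choose the others so that they contribute $0$ or $1$ to $\langle w,x\rangle$. Then $\langle w,x\rangle\ge N/5$ and $\langle w',x\rangle\le-N/5$. If $\bar p(x)\le1/2$, the outcome $1$ exposes $w$. Otherwise, the outcome $0$ exposes $w'$.

The unexposed vectors thus lie in a Hamming ball of radius $N/4$, which has measure at most $e^{-N/8}$. Nature draws $w$ uniformly once and plays an exposing pair whenever one exists. In each round, none exists with probability at most $2^Se^{-N/8}\le e^{-9}$. Hence
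$$
\mathbb E\,\mathrm{Err}_T\ge\frac1N\,\mathbb E\sum_t(y_t-p_t)\langle w,x_t\rangle\ge\Big(\frac{1-e^{-9}}{10}-e^{-9}\Big)T\ge\frac T{11}.\qquad∎
$$

For the matching upper bound, run the algorithm of Section 4.2 with every signed test on the watch list and no scouts. It needs no secrets and uses $O(N\log(2N/\varepsilon))$ bits. By the first part of Lemma 4.6, no test is ever violated.
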